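# How Many Random Neurons Do the Arc-cosine and Neural Tangent Kernels Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Avron, Shoham, Kim and Shin built random features for the Neural Tangent Kernel (NTK) from random ReLU neurons, random step gates and a tensor sketch. Their spectral guarantee covers one hidden layer and needs at least $n/\lambda$ neurons of each kind, even when the statistical dimension $s_\lambda$ is far smaller. We determine how far these widths can be reduced. For the first-order arc-cosine kernel, the worst-case answer is $s_\lambda^{2/3}(n/\lambda)^{1/3}$ up to logarithms. Plain Gaussian neurons achieve this on every dataset in every dimension, and we construct datasets on which no data-independent choice of neurons does better. The same law holds for the Gaussian process kernel of a Gaussian ReLU network of any depth. For the NTK, we prove a spectral guarantee at every depth, which Han et al. left open. There the ReLU width drops to $s_\lambda$, the number of gates stays at $n/\lambda$, and neither can be improved.

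## 1 Introduction

An infinitely wide ReLU network is described by two kernels. The neural network Gaussian process (NNGP) kernel describes its output at initialization, and the Neural Tangent Kernel (NTK) describes its training (Jacot et al., 2018). Both are compositions of the arc-cosine kernels of Cho and Saul (2009). On large datasets they are usually replaced by random features (Rahimi and Recht, 2007). The quality of the replacement is measured by spectral approximation at a ridge parameter $\lambda$ (Avron et al., 2017).

Two feature counts are standard. With $n$ data points, sampling without looking at the data succeeds with about $N:=n/\lambda$ features. Sampling by leverage scores succeeds with about $s_\lambda$ features, where $s_\lambda$ is the statistical dimension, but the scores depend on the data.

Han et al. (2021) proposed a data-independent NTK feature map with $m_1$ ReLU neurons and $m_0$ step gates per layer, together with a modified distribution for the ReLU weights. Up to logarithms and the accuracy parameter, their bounds are $m_0\approx N$ and $m_1\approx d\|\mathbf X\|_2^2/\lambda\ge N$. They hold for one hidden layer.

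In this paper we find the worst-case widths as functions of $s_\lambda$ and $N$.

| Target kernel | Width | Han et al. (2021) | Necessary and sufficient |
|---|---|---|---|
| Arc-cosine, order 1 | $m_1$ | at least $N$ | $s_\lambda^{2/3}N^{1/3}$ (Theorems 1, 2) |
| NNGP, any depth | $m_1$ | depth one only | $s_\lambda^{2/3}N^{1/3}$ (Theorems 3, 5) |
| NTK, any depth | $m_1$ | at least $N$, depth one only | $s_\lambda$ (Theorems 4, 5) |
| NTK, any depth | $m_0$ | $N$, depth one only | $N$ (Theorems 4, 5) |

The upper bounds assume only that the inputs have unit norm, and they hide factors polynomial in the depth and in a logarithm. The lower bounds are for constant accuracy and depth. In the first two rows they hold whenever $s_\lambda\le N^\gamma$, for any fixed $\gamma<1$. In the first row the lower bound allows an arbitrary joint distribution of the weights. It therefore covers every data-independent form of importance sampling, orthogonal sampling and quadrature.

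The upper bounds rest on two facts. First, every Lipschitz function of the data has leverage at most about $s_\lambda^{2/3}N^{1/3}$. Second, a wide layer can be recovered from its narrow sublayers by polynomial extrapolation in the inverse width. The second fact replaces the monotonicity property whose failure stopped the analysis of Han et al. at one layer.

**Related works.** Leverage score analysis of random features is due to Bach (2017) and Avron et al. (2017), and Lee et al. (2020) applied it to neural kernels. Rudi and Rosasco (2017) obtain intermediate feature counts under a compatibility assumption on the largest leverage score. For ReLU neurons, we derive a bound of this kind from $s_\lambda$ alone.

The closest work is Zandieh et al. (2021), which extends Han et al. (2021) and again gives a spectral bound for one hidden layer only. Its Theorem 7 claims that $\|\mathbf X\|_2^2/\lambda$ may be replaced by $\mathrm{rank}(\mathbf X)^2$. Our Theorem 2 shows that this replacement is not valid. Daniely et al. (2016) and Arora et al. (2019) give entrywise bounds for deep random networks. Woodruff and Zandieh (2022) and Han et al. (2022) approximate neural kernels by sampling or sketching polynomial expansions, which does not bound the number of neurons. Bietti and Bach (2021) and Chen and Xu (2021) compare the smoothness of deep and shallow ReLU kernels.

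We borrow several tools. Our soft partitions combine the smooth buckets of Kapralov et al. (2020) with the projection hashing of Datar et al. (2004). We telescope them across scales as in tree embeddings of transportation distances (Charikar, 2002). Applying Markov's polynomial inequality in an inverse size parameter follows Chen et al. (2024). The simple example in Theorem 5(b) is analogous to the lower bound of Kapralov et al. (2020) for hashing.

## 2 Preliminaries

**Notations.** The rows $x_1,\dots,x_n$ of $\mathbf X\in\mathbb R^{n\times d}$ are unit vectors. We take $0<\lambda\le n$ and $\varepsilon,\delta\in(0,1)$, and write $L$ for the depth. Set
$$N:=n/\lambda,\qquad \iota:=\log\frac{8nNL}{\varepsilon\delta}.$$
The letters $c,C$ denote positive constants that may change from line to line. They are absolute except in the lower bounds. We write $a\lesssim b$ for $a\le (L\iota)^Cb$. For matrices this refers to the semidefinite order $\preceq$, and for power series it is coefficientwise. The Hadamard product is $\odot$.

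### 2.1 Kernels of Fully-connected ReLU Networks

Let
$$f_0(t)=1-\frac{\arccos t}{\pi},\qquad f_1(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi},$$
so that $f_1'=f_0$. Let $g_j$ be the $j$-fold composition of $f_1$, with $g_0(t)=t$. Its derivative is $\dot g_j=\prod_{i<j}f_0\circ g_i$. Put $\theta_j=\sum_{i=0}^j g_i\cdot(\dot g_{j-i}\circ g_i)$. All these functions have nonnegative Taylor coefficients, and
$$\dot g_{j+1}=f_0\cdot(\dot g_j\circ f_1),\qquad \theta_{j+1}=t\,\dot g_{j+1}+\theta_j\circ f_1.\tag{1}$$
With functions applied entrywise, the three kernel matrices are
$$\mathbf A_1=f_1(\mathbf X\mathbf X^\top),\qquad \mathbf K^{(L)}_{\rm NNGP}=g_L(\mathbf X\mathbf X^\top),\qquad \mathbf K^{(L)}_{\rm NTK}=\theta_L(\mathbf X\mathbf X^\top).$$

Write a Gram matrix as $\mathbf G=\boldsymbol\Delta\mathbf C\boldsymbol\Delta$, where $\boldsymbol\Delta$ is the diagonal matrix of norms and $\mathbf C$ has unit diagonal. For $e\in\{0,1\}$ we set $\kappa[\mathbf G]_e:=\boldsymbol\Delta^e\kappa(\mathbf C)\boldsymbol\Delta^e$. Rows and columns of zero vectors are set to zero. We compare kernels with the model series
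$$\mu_\nu(t):=\sum_{q\ge0}(q+1)^{-1-\nu/2}\,t^q,\qquad \nu\in\{1,3\}.$$

### 2.2 Random Features and Spectral Approximation

Algorithm 1 of Han et al. (2021) starts from $\Psi^{(0)}(x)=\Phi^{(0)}(x)=x$ and computes, for $\ell=1,\dots,L$,
$$\begin{aligned}
\Lambda^{(\ell)}&=\sqrt{2/m_0}\ \mathrm{Step}(\mathbf W_\ell\Psi^{(\ell-1)}), &\qquad \Psi^{(\ell)}&=\sqrt{2/m_1}\ \mathrm{ReLU}(\mathbf W'_\ell\Psi^{(\ell-1)}),\\
\Gamma^{(\ell)}&=\boldsymbol\Pi_\ell(\Lambda^{(\ell)}\otimes\Phi^{(\ell-1)}), & \Phi^{(\ell)}&=[\Psi^{(\ell)},\Gamma^{(\ell)}].
\end{aligned}\tag{2}$$
The weight matrices have independent standard Gaussian entries. We write $\mathbf G^{(\ell)}$ for the Gram matrix of $\Psi^{(\ell)}$ on the data.

Each $\boldsymbol\Pi_\ell$ is an independent TensorSketch (Pham and Pagh, 2013) with $m_{\tt cs}$ rows, 3-wise independent hashes and 4-wise independent signs. It satisfies $\mathbb E\,\boldsymbol\Pi^\top\boldsymbol\Pi=\mathbf I$. By Lemma 2 of Avron et al. (2014), every fixed matrix $\mathbf Z$ satisfies
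$$\mathbb E\|\mathbf Z(\boldsymbol\Pi^\top\boldsymbol\Pi-\mathbf I)\mathbf Z^\top\|_F^2\le \frac{11}{m_{\tt cs}}\|\mathbf Z\|_F^4.\tag{3}$$

For $\mathbf B\succ0$ let $\|\mathbf E\|_{\mathbf B}:=\|\mathbf B^{-1/2}\mathbf E\mathbf B^{-1/2}\|_2$, and write $\mathbf K_\lambda:=\mathbf K+\lambda\mathbf I$. A matrix $\widehat{\mathbf K}$ is an *$(\varepsilon,\lambda)$-approximation* of $\mathbf K$ if $\|\widehat{\mathbf K}-\mathbf K\|_{\mathbf K_\lambda}\le\varepsilon$, that is,
$$(1-\varepsilon)\mathbf K_\lambda\preceq\widehat{\mathbf K}+\lambda\mathbf I\preceq(1+\varepsilon)\mathbf K_\lambda.$$
The statistical dimension $s_\lambda(\mathbf K)=\mathrm{tr}(\mathbf K\mathbf K_\lambda^{-1})$ is monotone and concave in $\mathbf K$. For $\mathbf Y\succeq0$ and $a\ge1$,
$$s_\lambda(a\mathbf K)\le a\,s_\lambda(\mathbf K),\qquad s_\lambda(\mathbf K+\mathbf Y)\le s_\lambda(\mathbf K)+\mathrm{tr}(\mathbf K_\lambda^{-1}\mathbf Y),\qquad \mathbf Y\preceq \mathrm{tr}(\mathbf B^{-1}\mathbf Y)\,\mathbf B.\tag{4}$$

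In upper bounds, $s:=\max\{1,s_\lambda(\mathbf K)\}$ for the target kernel matrix $\mathbf K$. In lower bounds, an *$(s,N)$-instance* is a dataset and a value of $\lambda$ with $s_\lambda(\mathbf K)\le s$ and $n/\lambda\le N$.

## 3 Spectral Approximation for the Arc-cosine Kernel

We begin with one layer of unmodified Gaussian neurons.

**Theorem 1.** *Let $L=1$ and $\mathbf K=\mathbf A_1$. If $m_1\ge \iota^C\varepsilon^{-2}s^{2/3}N^{1/3}$, then $\mathbf G^{(1)}$ is an $(\varepsilon,\lambda)$-approximation of $\mathbf A_1$ with probability at least $1-\delta$.*

The proof is in Appendix A.1. Since $s\le N\le d\|\mathbf X\|_2^2/\lambda$, this bound is never worse than Theorem 3 of Han et al. (2021), apart from logarithms. When $s\le N^\gamma$ it is about $N^{(1+2\gamma)/3}$.

The main step is a leverage bound that uses only the smoothness of a feature. Set
$$\alpha_3=1,\quad \tau_3(s)=s^{2/3}N^{1/3},\qquad\qquad \alpha_1=\tfrac12,\quad \tau_1(s)=s.$$

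**Lemma 1.** *Let $\nu\in\{1,3\}$, let $z_1,\dots,z_n$ be unit vectors with Gram matrix $\mathbf C$, and let $s\ge\max\{1,s_\lambda(\mu_\nu(\mathbf C))\}$. Suppose that $\mathbf Y$ is the Gram matrix of vectors satisfying $\|v_i\|\le1$ and $\|v_i-v_j\|\le(\|z_i-z_j\|+1/N)^{\alpha_\nu}$. Then*
$$\mathrm{tr}\big((\mu_\nu(\mathbf C)+\lambda\mathbf I)^{-1}\mathbf Y\big)\lesssim\tau_\nu(s).$$

The proof is in Appendix B.1. For $\nu=3$, resolving the function down to scale $h$ costs $s/h$, and the remainder costs $Nh^2$. The two costs balance at $h^3=s/N$.

Next we show that no data-independent distribution improves on the Gaussian one. Importance weights need no separate treatment, because they can be absorbed into the lengths of the weight vectors.

**Theorem 2.** *For every $d\ge3$ there are $c,s_0>0$ with the following property. Suppose that*
$$s_0\le s\le N^{(d-2)/(d+1)},\qquad m\le c\,s^{2/3}N^{1/3},$$
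*and let $w_1,\dots,w_m\in\mathbb R^d$ have any joint distribution. Then there is an $(s,N)$-instance in $\mathbb R^d$, with $n\le N^{O(d)}$, on which $\sum_i\mathrm{ReLU}(\mathbf Xw_i)\mathrm{ReLU}(\mathbf Xw_i)^\top$ fails to be a $(1/2,\lambda)$-approximation of $\mathbf A_1$ with probability at least $1/2$.*

The proof is in Appendix A.2. The dataset fills a slab of thickness $h\approx(s/N)^{1/3}$ made of about $s$ cubes of side $h$. A finite difference across the slab is detected essentially only by neurons whose hyperplane runs along the slab. After a random rotation, a given neuron does so with probability about $h/s$.

At the largest allowed $s$, the theorem requires $\Omega(N^{(d-1)/(d+1)})$ neurons in fixed dimension $d$. The rank bound claimed by Zandieh et al. (2021) would give $O(\log N)$ there.

## 4 Spectral Approximation for Deep Networks

### 4.1 Upper Bounds for the NNGP Kernel and the NTK

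Depth costs only a polynomial factor.

**Theorem 3.** *Let $L\ge1$ and $\mathbf K=\mathbf K^{(L)}_{\rm NNGP}$. If $m_1\ge(L\iota)^C\varepsilon^{-2}s^{2/3}N^{1/3}$, then $\mathbf G^{(L)}$ is an $(\varepsilon,\lambda)$-approximation of $\mathbf K$ with probability at least $1-\delta$.*

**Theorem 4.** *Let $L\ge1$ and $\mathbf K=\mathbf K^{(L)}_{\rm NTK}$. If*
$$m_0\ge(L\iota)^C\frac{N}{\varepsilon^2},\qquad m_1\ge(L\iota)^C\frac{s}{\varepsilon^2},\qquad m_{\tt cs}\ge(L\iota)^C\frac{s^2}{\varepsilon^2\delta},$$
*then the Gram matrix of $\Phi^{(L)}$ is an $(\varepsilon,\lambda)$-approximation of $\mathbf K$ with probability at least $1-\delta$.*

The proofs are in Appendices A.3 and A.4. Theorem 4 concerns the construction (2) with no modification. Its output dimension $m_1+m_{\tt cs}$ depends on $N$ only through $s$ and logarithms.

Both proofs make one layer finite at a time while keeping the later layers infinite. The resulting kernel is a nonlinear function of the new layer, so a matrix Chernoff bound does not apply to it directly. The bound does apply to the average of this function over all sublayers of $k$ neurons. That average is close to a low-degree polynomial in $1/k$, so polylogarithmic values of $k$ control the value at $k=m_1$.

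### 4.2 Lower Bounds

**Theorem 5.** *Fix $L\ge1$. In each case below, the features fail to give a $(1/2,\lambda)$-approximation with probability at least $c$, whatever the other widths are. The constants $c,s_0>0$ depend only on $L$, and on $d$ in (a).*

*(a) The features $\Psi^{(L)}$, on some $(s,N)$-instance for the NNGP kernel in $\mathbb R^d$, if $d\ge3$, $s_0\le s\le N^{(d-2)/(d+1)}$ and $m_1\le c\,s^{2/3}N^{1/3}$.*

*(b) The features $\Phi^{(L)}$, on some $(2,N)$-instance for the NTK, if $m_0\le cN$.*

*(c) The features $\Phi^{(L)}$, on some $(s,N)$-instance for the NTK, if $s\le N$ and $m_1\le cs$.*

The proof is in Appendix A.5. All the instances have $n$ polynomial in $N$. So for fixed $L,\varepsilon,\delta$, the gap to Theorems 3 and 4 is polylogarithmic in $N$.

## 5 Conclusion

We determined the worst-case numbers of neurons and gates in the construction of Han et al. (2021), at every fixed depth and up to logarithms. The answers are $s_\lambda^{2/3}(n/\lambda)^{1/3}$ ReLU neurons for the NNGP kernel, and $s_\lambda$ ReLU neurons with $n/\lambda$ gates for the NTK. We have not optimized the powers of $L$ and $\iota$, and we prove no lower bound on the sketch size. Our lower bounds concern features made of neurons and do not apply to arbitrary feature maps.

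## A Proof of Theorems

The lemmas stated in this appendix are proved in Appendix B.

### A.1 Proof of Theorem 1

**Lemma 2.** *The following hold.*

*(a) $\mu_3(t^2)\lesssim f_1(t)$, $\ \mu_1(t^2)\lesssim\theta_1(t)$, and $f_0\mu_1\lesssim\mu_1$.*

*(b) For $2\le j\le L$, we have $\mu_3\lesssim g_j$, $\ \mu_1\lesssim\dot g_j$, and $\mu_1\lesssim\theta_j$.*

*(c) Let $j\le L$. The feature map $\varphi_j$ of $g_j[\cdot]_1$ preserves norms and increases neither distances nor angles. On vectors with norms in $[1/4,4]$, the feature map $\varphi$ of each of $\theta_j[\cdot]_1$, $\dot g_j[\cdot]_0$ and $\mu_1[\cdot]_0$ satisfies $\|\varphi(a)\|\lesssim1$ and $\|\varphi(a)-\varphi(b)\|^2\lesssim\|a-b\|$.*

**Lemma 3.** *Let $w_1,\dots,w_m$ be i.i.d. For each $k$-subset $S\subseteq[m]$, let $\mathbf Y_S\in\mathbb R^{n\times n}$ be a fixed symmetric function of $(w_i)_{i\in S}$. Suppose that $0\preceq\mathbf Y_S\preceq\tau\mathbf B$ and $\mathbb E\mathbf Y_S\preceq\mathbf B$. Then for $\eta\in(0,1)$, the average $\mathbf U$ of all the $\mathbf Y_S$ satisfies*
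$$\Pr\big[\|\mathbf U-\mathbb E\mathbf U\|_{\mathbf B}>\eta\big]\le2n\exp\big(-\lfloor m/k\rfloor\eta^2/(4\tau)\big).$$

*Proof of Theorem 1.* For later use we treat two cases together, $(\mathbf K,\nu)=(\mathbf A_1,3)$ and $(\mathbf K,\nu)=(\mathbf K^{(1)}_{\rm NTK},1)$. We show that if $m_1\ge\iota^C\varepsilon^{-2}\tau_\nu(s)$, then with probability at least $1-\delta$,
$$\|\mathbf G^{(1)}-\mathbf A_1\|_{\mathbf K_\lambda}\le\varepsilon.\tag{5}$$

One neuron gives the vector $\phi=(\mathbf Xw+|\mathbf Xw|)/\sqrt2$, and $\mathbb E\phi\phi^\top=\mathbf A_1\preceq\mathbf K$. Its leverage is
$$\mathrm{lev}(w):=\phi^\top\mathbf K_\lambda^{-1}\phi\le (\mathbf Xw)^\top\mathbf K_\lambda^{-1}\mathbf Xw+|\mathbf Xw|^\top\mathbf K_\lambda^{-1}|\mathbf Xw|.$$
The first term is a nonnegative Gaussian quadratic form. Its mean is at most $2s\le2\tau_\nu(s)$, because $\mathbf X\mathbf X^\top\preceq2\mathbf K$.

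For the second term, let $\zeta$ be the maximum of $|\langle w,v\rangle|/\|v\|$ over the nonzero vectors $v$ of the form $x_i$ or $x_i\pm x_j$. Then $|\langle w,x_i\rangle|\le\zeta$, and
$$\big||\langle w,x_i\rangle|-|\langle w,x_j\rangle|\big|\le\zeta\min_\pm\|x_i\pm x_j\|\le\zeta\,\|x_i\otimes x_i-x_j\otimes x_j\|.$$
Apply Lemma 1 to the points $z_i=x_i\otimes x_i$. Their Gram matrix satisfies $\mu_\nu(\mathbf C)\lesssim\mathbf K$ by Lemma 2(a), so the second term is $\lesssim\zeta^2\tau_\nu(s)$.

Hence there is $\tau'\lesssim\tau_\nu(s)$ with $\Pr[\mathrm{lev}(w)>u\tau']\le Cn^2e^{-u}$ for all $u>0$. Split $\phi\phi^\top$ according to whether $\mathrm{lev}(w)\le C\iota\tau'$. Lemma 3 with $k=1$ bounds the deviation of the first part by $\varepsilon/2$, with probability at least $1-\delta/2$. The second part has expected $\mathbf K_\lambda$-norm at most $\varepsilon\delta/8$. By Markov's inequality, its deviation is also at most $\varepsilon/2$ with probability at least $1-\delta/2$. This proves (5). ∎

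### A.2 Proof of Theorem 2

**Lemma 4.** *If $a,b$ form an angle $\vartheta$, then $\|\varphi_j(a)+\varphi_j(b)-\varphi_j(a+b)\|^2\le j^2\|a\|\|b\|\vartheta^3$.*

*Proof of Theorem 2.* We build the instance for $\mathbf K^{(L)}_{\rm NNGP}$ with any fixed $L$, since Theorem 5 uses it too. Constants may depend on $d$ and $L$.

**The dataset.** Let $k=d-2$ and $q=k+2$. Fix $0<h\le R\le1$, and put
$$S=(R/h)^k,\qquad p=h/S.$$
Let $\rho$ be a smooth probability density supported in $[-1,1]^k$. Cut this cube into cells of side $1/\lceil N\rceil$. The data points are the normalizations of the vectors
$$\tilde x=\pm\big(1,\,(a-1)h,\,Rz\big),\qquad a\in\{0,\dots,q\},\quad z\text{ a cell center}.$$
Set $\lambda=n/N$. Let $u\in\mathbb R^n$ have entries $(-1)^a\binom qa\rho(z)\lceil N\rceil^{-k}\|\tilde x\|$. These entries are $O(1/n)$, so $\lambda\|u\|^2\le C/N$.

Write $w=(b,y,v)\in\mathbb R\times\mathbb R\times\mathbb R^k$ and define
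$$F(w):=\sum_{a=0}^q(-1)^a\binom qa\int\rho(z)\,\big|b+(a-1)hy+R\langle v,z\rangle\big|\,dz.$$
Comparing a Riemann sum with its integral gives
$$|u^\top\mathrm{ReLU}(\mathbf Xw)-F(w)|\le C\|w\|/N.\tag{6}$$

**The neurons that detect $u$.** We have $F(0,y,0)=2h|y|$. Call $w$ *aligned* if $1\le y\le2$, $|b|\le ch$ and $\|v\|\le ch/R$. For small $c$, every aligned $w$ has $F(w)\ge h$. A Gaussian $w$ is aligned with probability $\Theta(p)$.

For an upper bound, let $t=R\|v\|/(h|y|)$. Up to sign, $F(w)$ is a $q$-th difference, with step $hy$, of the function $b\mapsto\int\rho(z)|b+R\langle v,z\rangle|\,dz$. This function is 1-Lipschitz. Its second derivative is twice the density of $-R\langle v,z\rangle$. It is therefore affine on each side of an interval of radius $O(R\|v\|)$ about zero, and its $q$-th derivative is $O((R\|v\|)^{1-q})$. Hence
$$|F(w)|\le Ch|y|(1+t)^{1-q}\cdot\mathbf 1\{|b|\le Ch|y|(1+t)\}.$$
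Bound the Gaussian densities of $b$ and $v$ by one and integrate. For every $A\ge0$,
$$\mathbb E\big[F^2\,\mathbf 1\{t\ge A\}\big]\le Ch^2p\int_A^\infty(1+t)^{3-2q}\,t^{k-1}dt\le\frac{Ch^2p}{1+A}.\tag{7}$$
In the same way, the cone $\mathcal C_A=\{w:t<A,\ F(w)\ne0\}$ has Gaussian measure at most $C(1+A)^{k+1}p$. The aligned neurons and (7) with $A=0$ give
$$\mathcal E:=2\,\mathbb EF^2=\Theta(h^2p)=\Theta(h^3/S).$$

**The statistical dimension.** The vectors $\tilde x$ lie in $O(S)$ cubes of side $h$, contained in the two hyperplanes with first coordinate $\pm1$. Each $\tilde x$ is a convex combination of the vertices of its cube. By repeated use of Lemma 4, $\varphi_L(\tilde x)$ is within $O(h^{3/2})$ of the same combination of the images of the vertices.

So all feature vectors lie within $O(h^{3/2})$ of one subspace of dimension $O(S)$. Thus $\mathbf K^{(L)}_{\rm NNGP}$ is a sum of two positive semidefinite matrices, one of rank $O(S)$ and one of trace $O(nh^3)$. By (4), its statistical dimension is at most $C_1(S+Nh^3)$ for some $C_1\ge1$.

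For a large constant $a_0$, choose
$$s_0=C_1(1+a_0),\qquad S=s/s_0,\qquad h=(a_0S/N)^{1/3},\qquad R=hS^{1/k}.$$
Then $S\ge1$ and $R^3\le s^{1+3/k}/N\le1$, so the choice is valid and gives an $(s,N)$-instance. Moreover $\mathcal E=\Theta(a_0/N)$, with constants independent of $a_0$. For large $a_0$, (6) gives
$$\lambda\|u\|^2\le0.01\,\mathcal E,\qquad 0.4\,\mathcal E\le u^\top\mathbf A_1u\le3\,\mathcal E.\tag{8}$$
Once $a_0$ is fixed, $1/p=\Theta(s^{2/3}N^{1/3})$.

**A random rotation.** Suppose that the features succeed with probability more than $1/2$ on every rotation of this dataset. Then some fixed $w_1,\dots,w_m$ succeed for more than half of all rotations $\mathbf O$, in Haar measure. Let $\widehat{\mathbf K}$ be their kernel matrix.

We first bound $\sum_i\|w_i\|^2$. Let $\bar x$ be the mean of the data points with positive first coordinate, so that $\|\bar x\|\ge c$. On success, testing with the all-ones vector gives
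$$\tfrac14\sum_i\langle w_i,\mathbf O\bar x\rangle^2\le n^{-2}\,\mathbf 1^\top\widehat{\mathbf K}\mathbf 1\le3.$$
For at least half of all rotations, $\mathbf O\bar x$ has a component of size at least $c$ along the top eigenvector of $\sum_iw_iw_i^\top$. One such rotation is successful, so $\sum_i\|w_i\|^2\le C$.

Each $\mathbf O^\top w_i$ has a uniformly random direction, and $F$ is homogeneous. By (7) and Markov's inequality, with probability at least $0.9$, the neurons outside $\mathcal C_A$ contribute at most $C\mathcal E/(1+A)$ to $\sum_iF(\mathbf O^\top w_i)^2$. Fix a large constant $A$. If $mp$ is below a small constant, then with probability at least $0.9$ no neuron lies in $\mathcal C_A$.

On both events, (6) gives
$$u^\top\widehat{\mathbf K}u\le \frac{C\mathcal E}{1+A}+\frac{C}{N^2}\le0.1\,\mathcal E.$$
By (8), $u^\top(\widehat{\mathbf K}+\lambda\mathbf I)u<\frac12u^\top\mathbf A_1u$. So the features fail for at least $80\%$ of rotations, a contradiction. ∎

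### A.3 Proof of Theorem 3

Call a map on a finite set of unit vectors *regular* if it is 2-Lipschitz and its values have norms in $[1/2,2]$.

In the next two lemmas, $z_1,\dots,z_n$ are unit vectors with Gram matrix $\mathbf C$. The map $\psi_k(z)=\sqrt{2/k}\,\mathrm{ReLU}(\mathbf Wz)$ is a Gaussian layer of width $k$, and $\mathbf G_k$ is the Gram matrix of the vectors $\psi_k(z_i)$.

**Lemma 5 (narrow layers).** *There is $C_0$ such that for all $k\ge C_0\iota$ and $j\le L$,*
$$\mathbb E\,g_j[\mathbf G_k]_1\lesssim\mu_3(\mathbf C)+\lambda\mathbf I,\qquad \mathbb E\,\theta_j[\mathbf G_k]_1+\mathbb E\,\dot g_j[\mathbf G_k]_0\lesssim\mu_1(\mathbf C)+\lambda\mathbf I.$$

**Lemma 6 (wide layers).** *Let $\kappa$ have nonnegative coefficients and $\kappa(1)\le L+1$. Let $e\in\{0,1\}$, $\mathbf B\succeq\lambda\mathbf I$ and $\tau\ge1$. Suppose that for all $k\ge C_0\iota$,*

*(i) $\mathbb E\,\kappa[\mathbf G_k]_e\preceq\mathbf B$, and*

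*(ii) $\kappa[\mathbf G_k]_e\preceq\tau\mathbf B$ whenever $\psi_k$ is regular.*

*Let $\eta,\delta'\in(0,1)$ satisfy $\log(1/(\eta\delta'))=O(\iota)$. If $m\ge\iota^C\tau/\eta^2$, then with probability at least $1-\delta'$,*
$$\big\|\kappa[\mathbf G_m]_e-\kappa(f_1(\mathbf C))\big\|_{\mathbf B}\le\eta.$$

*Proof of Theorem 3.* By Theorem 1 we may assume $L\ge2$. Then $\mu_3(\mathbf X\mathbf X^\top)\lesssim\mathbf K$ by Lemma 2(b). Lemma 1 therefore gives the following, with $\nu=3$, for the Gram matrix $\mathbf Y$ of any vectors $v_i$:
$$\|v_i\|\lesssim1\ \text{ and }\ \|v_i-v_j\|\lesssim(\|x_i-x_j\|+1/N)^{\alpha_\nu}\quad\Longrightarrow\quad\mathrm{tr}(\mathbf K_\lambda^{-1}\mathbf Y)\lesssim\tau_\nu(s).\tag{9}$$

Since $m_1\ge CL^2\iota$, Bernstein's inequality shows that the following holds with probability at least $1-\delta/4$. On the data, each layer changes squared norms by a factor $1\pm\frac1{4L}$ and increases squared distances by a factor at most $1+\frac1{4L}$. In particular, every $\Psi^{(\ell)}$ is regular.

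Let $\mathbf H_\ell=g_{L-\ell}[\mathbf G^{(\ell)}]_1$, so that $\mathbf H_0=\mathbf K$ and $\mathbf H_L=\mathbf G^{(L)}$. Condition on the first $\ell$ layers, and assume that $\Psi^{(\ell)}$ is regular and $\|\mathbf H_\ell-\mathbf K\|_{\mathbf K_\lambda}\le\ell\varepsilon/L$. Then $\mathbf H_\ell\preceq2\mathbf K_\lambda$.

Write $\mathbf G^{(\ell)}=\boldsymbol\Delta\mathbf C\boldsymbol\Delta$, let $z_i$ be the normalization of $\Psi^{(\ell)}(x_i)$, and put $j=L-\ell-1$. By homogeneity,
$$\mathbf H_{\ell+1}-\mathbf H_\ell=\boldsymbol\Delta\big(g_j[\mathbf G_{m_1}]_1-g_j(f_1(\mathbf C))\big)\boldsymbol\Delta.$$
We check the conditions of Lemma 6 for $\mathbf B=A\,\boldsymbol\Delta^{-1}\mathbf K_\lambda\boldsymbol\Delta^{-1}$, where $A\lesssim1$ is large enough.

- *Condition (i).* If $j=0$, the expectation equals $\boldsymbol\Delta^{-1}\mathbf H_\ell\boldsymbol\Delta^{-1}$. If $j\ge1$, use Lemma 5 and the bound $\boldsymbol\Delta\mu_3(\mathbf C)\boldsymbol\Delta\lesssim\mathbf H_\ell$ from Lemma 2(b).
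- *Condition (ii).* The matrix $\boldsymbol\Delta\,g_j[\mathbf G_k]_1\boldsymbol\Delta$ is the Gram matrix of the vectors $\varphi_j(\Delta_{ii}\psi_k(z_i))$. If $\psi_k$ is regular, these vectors are bounded and $O(1)$-Lipschitz in $x_i$. So (9) and (4) give $\tau\lesssim\tau_3(s)$.

Take $\eta=\varepsilon/(AL)$ and $\delta'=\delta/(2L)$. Then $\|\mathbf H_{\ell+1}-\mathbf H_\ell\|_{\mathbf K_\lambda}\le\varepsilon/L$, except with probability $\delta'$. Induction on $\ell$ and a union bound finish the proof. ∎

### A.4 Proof of Theorem 4

We first analyze (2) with exact tensor products and then insert the sketches. The proof uses $O(L)$ events, and we allow each to fail with probability $c\delta/L$.

Let $\widehat{\mathbf A}_\ell$ be the Gram matrix of $\Lambda^{(\ell)}$. Without sketches, the Gram matrix of $\Phi^{(\ell)}$ is $\boldsymbol\Theta_\ell=\mathbf G^{(\ell)}+\mathbf E_\ell$, where $\mathbf E_0=0$ and $\mathbf E_{\ell+1}=\boldsymbol\Theta_\ell\odot\widehat{\mathbf A}_{\ell+1}$.

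As before, all the $\Psi^{(\ell)}$ are regular. A gate separates two vectors at angle $\vartheta$ with probability $\vartheta/\pi$. So binomial tail bounds give, for all data points,
$$\|\Lambda^{(\ell)}(x_i)\|^2\le1+1/L,\qquad\|\Lambda^{(\ell)}(x_i)-\Lambda^{(\ell)}(x_j)\|^2\le C(\|x_i-x_j\|+1/N).\tag{10}$$
In particular, the diagonal entries of $\boldsymbol\Theta_\ell$ are $O(L)$. For $L\ge2$, Lemmas 1 and 2(b) give (9) with $\nu=1$.

Define
$$\mathbf H_\ell=\mathbf E_\ell\odot\dot g_{L-\ell}[\mathbf G^{(\ell)}]_0+\theta_{L-\ell}[\mathbf G^{(\ell)}]_1.$$
Then $\mathbf H_0=\mathbf K$ and $\mathbf H_L=\boldsymbol\Theta_L$. We show by induction that $\|\mathbf H_\ell-\mathbf K\|_{\mathbf K_\lambda}\le\ell\varepsilon/(2L)$. With $\boldsymbol\Delta,\mathbf C,z_i,j$ as in Appendix A.3, identity (1) gives
$$\begin{aligned}
\mathbf H_\ell&=\boldsymbol\Theta_\ell\odot f_0(\mathbf C)\odot\dot g_j(f_1(\mathbf C))+\boldsymbol\Delta\,\theta_j(f_1(\mathbf C))\,\boldsymbol\Delta,\\
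\mathbf H_{\ell+1}&=\boldsymbol\Theta_\ell\odot\widehat{\mathbf A}_{\ell+1}\odot\dot g_j[\mathbf G_{m_1}]_0+\boldsymbol\Delta\,\theta_j[\mathbf G_{m_1}]_1\,\boldsymbol\Delta.
\end{aligned}$$
We pass from the first line to the second in three steps. Each step changes the matrix by $\lesssim\eta$ in $\mathbf K_\lambda$-norm, so taking $\eta=\varepsilon/(L\iota)^C$ closes the induction.

**The term $\theta_j$.** For $L=1$ this is (5). For $L\ge2$, apply Lemma 6 as in Appendix A.3, now with $\nu=1$. When $j\ge1$, condition (i) follows from Lemma 5 and
$$\boldsymbol\Delta\mu_1(\mathbf C)\boldsymbol\Delta\lesssim\theta_{j+1}[\mathbf G^{(\ell)}]_1\preceq\mathbf H_\ell.$$
When $j=0$, it follows from $\boldsymbol\Delta f_1(\mathbf C)\boldsymbol\Delta\preceq\mathbf H_\ell$. Condition (ii) follows from Lemma 2(c) and (9).

**The factor $\dot g_j$.** Nothing changes if $j=0$, so let $j\ge1$. Lemma 2(c) and (9) give $\mathrm{tr}(\mathbf K_\lambda^{-1}\mu_1(\mathbf C))\lesssim s$. Hence $s_\lambda(\mu_1(\mathbf C))\lesssim s$ by (4).

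Apply Lemma 6 with $\mathbf B=A(\mu_1(\mathbf C)+\lambda\mathbf I)$ and $A\lesssim1$. Lemma 5 gives (i). Lemma 2(c) and Lemma 1, applied to the points $z_i$, give (ii) with $\tau\lesssim s$. By the Schur product theorem, the change lies between $\pm\eta\,\boldsymbol\Theta_\ell\odot f_0(\mathbf C)\odot\mathbf B$. Since $f_0\mu_1\lesssim\dot g_{j+1}$ by Lemma 2,
$$\boldsymbol\Theta_\ell\odot f_0(\mathbf C)\odot\mathbf B\lesssim\boldsymbol\Theta_\ell\odot\dot g_{j+1}(\mathbf C)+\lambda\mathbf I\preceq\mathbf H_\ell+\lambda\mathbf I\lesssim\mathbf K_\lambda.$$

**The gates.** Lemma 3 with $k=1$ and $\tau=2N$ gives
$$\pm\big(\widehat{\mathbf A}_{\ell+1}-f_0(\mathbf C)\big)\preceq\eta\big(f_0(\mathbf C)+\lambda\mathbf I\big).$$
Take the Hadamard product with $\boldsymbol\Theta_\ell\odot\dot g_j[\mathbf G_{m_1}]_0$, which is positive semidefinite with diagonal $O(L)$. By the previous step, the right side becomes $\lesssim\eta\mathbf K_\lambda$.

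This proves $\|\boldsymbol\Theta_L-\mathbf K\|_{\mathbf K_\lambda}\le\varepsilon/2$.

**The sketches.** Condition on all Gaussian weights. Let $\mathbf S_\ell$ be the Gram matrix of $\Gamma^{(L)}$ when only the first $\ell$ layers are sketched, and put $t_\ell=\mathrm{tr}(\mathbf K_\lambda^{-1}\mathbf S_\ell)$.

We first show $t_0\lesssim s$. For $L\ge2$, regularity and (10) show by induction on the layer that the unsketched features satisfy the hypothesis of (9). For $L=1$, $t_0$ is an average of $m_0$ independent variables in $[0,2N]$ with mean at most $s$. A Chernoff bound then gives $t_0\le2s$.

Let $\mathbf Z$ have rows $\Lambda^{(\ell)}(x_i)\otimes\Phi^{(\ell-1)}(x_i)$. Write $\widehat{\mathbf A}_{\ell+1}\odot\cdots\odot\widehat{\mathbf A}_L=\sum_ar_ar_a^\top$, where the empty product is the all-ones matrix. Put $\mathbf Z_a=\mathbf K_\lambda^{-1/2}\mathrm{diag}(r_a)\mathbf Z$. Then
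$$\mathbf K_\lambda^{-1/2}(\mathbf S_\ell-\mathbf S_{\ell-1})\mathbf K_\lambda^{-1/2}=\sum_a\mathbf Z_a(\boldsymbol\Pi_\ell^\top\boldsymbol\Pi_\ell-\mathbf I)\mathbf Z_a^\top,\qquad\sum_a\|\mathbf Z_a\|_F^2\le t_{\ell-1}.$$
Apply (3) to each $\mathbf Z_a$, and separately to each of its rows, and use the triangle inequality in $L^2$. Given the earlier sketches, both the Frobenius norm and the trace of the displayed matrix have $L^2$ norm at most $\sqrt{11/m_{\tt cs}}\;t_{\ell-1}$.

Since $m_{\tt cs}\ge11L^2$, this gives $\|t_\ell\|_{L^2}\le3t_0$ for all $\ell$. So $\|\mathbf S_L-\mathbf S_0\|_{\mathbf K_\lambda}$ has $L^2$ norm at most $3Lt_0\sqrt{11/m_{\tt cs}}$. By Chebyshev's inequality, it is at most $\varepsilon/2$ with the required probability. ∎

### A.5 Proof of Theorem 5

**Claim.** *For any fixed $u\in\mathbb R^n$ and any width, given the earlier layers, $u^\top\mathbf G^{(\ell+1)}u\ge u^\top\mathbf G^{(\ell)}u/80$ with probability at least $1/5$.*

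To prove the claim, let $v=\sum_iu_i\Psi^{(\ell)}(x_i)$ and $y(w)=\sum_iu_i\,\mathrm{ReLU}\langle w,\Psi^{(\ell)}(x_i)\rangle$. Since $y(w)-y(-w)=\langle w,v\rangle$, we have
$$\Pr\big[|y(w)|\ge\|v\|/4\big]\ge\tfrac12\Pr\big[|\langle w,v\rangle|\ge\|v\|/2\big]\ge0.3.$$
So with probability at least $1/5$, at least a tenth of the neurons have $|y(w)|\ge\|v\|/4$. This proves the claim.

**(a)** Let $c_1$ be a small constant, and suppose $m_1\le c_1s^{2/3}N^{1/3}$. Decrease $s$ and $N$ within the allowed range until equality holds. This is possible because the minimum of $s^{2/3}N^{1/3}$ over that range is a constant. Take the instance of Appendix A.2 for these values. Then $m_1p=\Theta(c_1)$.

With probability $\Omega(c_1)$, some first-layer neuron is aligned. By (6), this gives
$$u^\top\mathbf G^{(1)}u\ge h^2/(2m_1)=\Omega(\mathcal E/c_1).$$
By the claim, $u^\top\mathbf G^{(L)}u=\Omega(\mathcal E/c_1)$ with probability $\Omega(c_1)$.

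We now use Bietti and Bach (2021, Section 3.2 and Corollary 2). On spherical harmonics of degree $i$, the eigenvalue of $g_L$ is $O((i+1)^{-d-2})$. For even $i$, the eigenvalue of $f_1$ is $\Theta((i+1)^{-d-2})$. The vector $u$ takes equal values at antipodal points, so odd degrees do not contribute to its quadratic forms. Hence $u^\top\mathbf K^{(L)}_{\rm NNGP}u\le C\,u^\top\mathbf A_1u$, and (8) gives $u^\top\mathbf K_\lambda u=O(\mathcal E)$. For small $c_1$, the upper spectral bound fails.

**(b)** Take two points $x,x'$ at angle $\vartheta=100/N$, with $\lambda=2/N$ and $u=(1,-1)$. Here $N$ is large, because $1\le m_0\le cN$. We have $\lambda\|u\|^2=4/N$ and
$$u^\top\mathbf Ku\ge2(1-f_0(\cos\vartheta))>60/N.$$

By the claim, with probability at least $5^{-L}$, every $\Psi^{(\ell)}(x)$ has norm $\Omega(1)$. Also $\mathbb E\|\Psi^{(\ell)}(x)-\Psi^{(\ell)}(x')\|^2\le\vartheta^2$. So with probability at least $5^{-L}/2$, the distance and the angle between the two images are $O(\vartheta)$ in every layer. If $m_0\le cN$, then with conditional probability at least $1/2$ no gate separates the two points.

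Condition on these events. The sketches are linear and unbiased, and $\|\Lambda^{(\ell)}\|^2\le2$. By induction, $\mathbb E\|\Phi^{(L)}(x)-\Phi^{(L)}(x')\|^2=O(\vartheta^2)$. So with conditional probability at least $1/2$, this squared distance is below $1/N$, and the lower spectral bound fails.

**(c)** Take $n=2\lfloor s/2\rfloor$ orthonormal points and $\lambda=1$. Let $u_i=e_{2i-1}-e_{2i}\in\mathbb R^n$. On the span of the $u_i$ we have $\mathbf K_\lambda\preceq(L+2)\mathbf I$. The Gram matrix of $\Phi^{(L)}$ dominates $\mathbf G^{(L)}$, which has rank at most $m_1$. So a $(1/2,\lambda)$-approximation forces
$$\sum_iu_i^\top\mathbf G^{(L)}u_i\le3(L+2)m_1.$$
By the claim, each term is at least $2\cdot80^{-L}$ with probability at least $5^{-L}$. Hence, with probability at least $5^{-L}/2$, at least a $5^{-L}/2$ fraction of the terms are that large. The sum is then $\Omega(s)$, which violates the displayed bound when $m_1\le cs$. ∎

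## B Proof of Lemmas

We use the Markov brothers' inequality: a polynomial $Q$ of degree at most $D$ on an interval of length $J$ satisfies $\sup|Q'|\le(2D^2/J)\sup|Q|$. By duality, it also holds for polynomials with values in a normed space.

We also need to compare kernels when only the tails of their coefficient sequences are known.

**Lemma 7.** *Let $\kappa(t)=\sum_qa_qt^q$ with $a_q\ge0$, and let $P=\lceil nN\rceil^2$. Suppose that $\sum_{q\ge p}a_q\le A(p+1)^{-\nu/2}$ for $0\le p\le P$. Then every Gram matrix $\mathbf C$ of $n$ unit vectors satisfies $\kappa(\mathbf C)\lesssim A(\mu_\nu(\mathbf C)+N^{-1}\mathbf I)$.*

*Proof.* Since $\mathbf C^{\odot q}\preceq n\mathbf I$, the degrees $q\ge P$ contribute at most $(A/N)\mathbf I$. Let $D=\lceil\log_2(3nN)\rceil$. We show that for every $p$,
$$\mathbf C^{\odot p}\preceq\frac{128D^2}{p+1}\sum_{q=p}^{2p}\mathbf C^{\odot q}+N^{-1}\mathbf I.\tag{11}$$
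Multiplying (11) by $a_p$ and summing over $p<P$ then proves the lemma, because $\mathbf C^{\odot q}$ receives a total coefficient $O(D^2A(q+1)^{-1-\nu/2})$.

Put $J=p/4$. If $J\le8D^2$, then (11) is trivial. Otherwise, fix a unit vector $u$ and let $y(j)=u^\top\mathbf C^{\odot(p+2j)}u\ge0$ for integers $j\in[0,J]$.

For a nonzero entry $t$ of $\mathbf C$, write $t^2=e^{-\sigma}$ and expand $t^pe^{-\sigma j}$ in $j$ to degree $D$. The error is at most
$$e^{-\sigma p/2}\,\frac{(\sigma p/4)^{D+1}}{(D+1)!}\le2^{-D}.$$
So some polynomial $Q$ of degree at most $D$ satisfies $|y(j)-Q(j)|\le n2^{-D}$ for all these $j$.

Let $M=\sup_{[0,J]}|Q|$. By the Markov brothers' inequality, $|Q|\ge M/2$ on an interval of length $J/(4D^2)$. This interval contains at least $J/(8D^2)$ integers. Therefore
$$y(0)\le M+n2^{-D}\le\frac{16D^2}{J}\sum_jy(j)+3n2^{-D},$$
which gives (11). ∎

### B.1 Proof of Lemma 1

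Write $\alpha=\alpha_\nu$ and $\mathbf M=\mu_\nu(\mathbf C)$. For a matrix $\mathbf W$ with $n$ rows, let $\|\mathbf W\|_*^2=\mathrm{tr}(\mathbf W^\top(\mathbf M+\lambda\mathbf I)^{-1}\mathbf W)$. We must bound $\|\mathbf V\|_*^2$, where $\mathbf V$ has rows $v_i$. This quantity is at most $N$, so we may assume $s\le N$. Put $h=(s/N)^{1/\nu}\in[1/N,1]$.

**Soft partitions.** Let $J=\lceil C\iota\rceil$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(0,1)$, equals one on $[\frac1{4J},1-\frac1{4J}]$, and satisfies $|\chi''|\le CJ^2$. For a scale $r\in[h/2,1]$, draw independent standard Gaussian vectors $\gamma_a$ and uniform shifts $u_a\in[0,1]$. Set
$$\chi_b(z)=\prod_{a=1}^J\chi\big(\langle\gamma_a,z\rangle/r+u_a-b_a\big),\qquad b\in\mathbb Z^J.$$
These functions have disjoint supports, which we call cells. For every $z$,
$$\mathbb E\sum_b\chi_b(z)=\omega:=\Big(\int\chi\Big)^J\ge\frac12.$$
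Two points at distance at least $2r$ share a cell with probability at most $2^{-J}$. So, except with probability $n^22^{-J}$, every cell has diameter at most $2r$ on the data.

**The kernel of a partition.** For unit vectors with $\langle z,z'\rangle=t$, Fourier inversion gives
$$\mathbb E\sum_b\chi_b(z)\chi_b(z')=\|\chi\|_2^{2J}\,\mathbb E\,e^{-T(1-t)},\qquad T=r^{-2}\sum_{a=1}^J\xi_a^2.$$
Here the $\xi_a$ are independent, with density proportional to $|\widehat\chi|^2$. We have $\|\chi\|_2\le1$ and $\mathbb E\xi_a^4=\|\chi''\|_2^2/\|\chi\|_2^2\lesssim1$.

The Taylor coefficients of $\mathbb Ee^{-T(1-t)}$ form the law of a variable $Q\sim\mathrm{Poisson}(T)$, and $\mathbb E(Q+1)^2\lesssim r^{-4}$. Hence
$$\Pr[Q\ge p]\lesssim\min\{1,(r^2(p+1))^{-2}\}\le r^{-\nu}(p+1)^{-\nu/2}.$$
The same estimate holds for the products $\chi_b\chi'_{b'}$ of two independent partitions at scales $r$ and $2r$, because the two variables $T$ add.

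In either case, view the functions as orthogonal vectors $\chi_\beta\in\mathbb R^n$, and put $\mathbf P=r^\nu\sum_\beta\chi_\beta\chi_\beta^\top$. Lemma 7, the concavity of $s_\lambda$ and (4) give
$$\mathbb E\mathbf P\lesssim\mathbf M+N^{-1}\mathbf I,\qquad\mathbb E\,s_\lambda(\mathbf P)\le s_\lambda(\mathbb E\mathbf P)\lesssim s.\tag{12}$$

Let $\mathbf W=\sum_\beta\chi_\beta a_\beta^\top$, where the vectors $a_\beta$ may depend on the partition. By orthogonality,
$$\mathrm{tr}\big(\mathbf W^\top(\mathbf P+\lambda\mathbf I)^{-1}\mathbf W\big)=\sum_\beta\frac{\|a_\beta\|^2\|\chi_\beta\|^2}{r^\nu\|\chi_\beta\|^2+\lambda}\le r^{-\nu}\max_\beta\|a_\beta\|^2\,s_\lambda(\mathbf P).$$
The left side is jointly convex in $(\mathbf W,\mathbf P)$. Jensen's inequality, (12) and $N^{-1}\le\lambda$ therefore yield
$$\|\mathbb E\mathbf W\|_*^2\lesssim r^{-\nu}\,\mathbb E\Big[\max_\beta\|a_\beta\|^2\,s_\lambda(\mathbf P)\Big].\tag{13}$$

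**Telescoping.** Let $i(b)$ be the first data index in cell $b$. Let $\mathbf V_r$ be the matrix with rows $\omega^{-1}\,\mathbb E\sum_b\chi_b(z_i)\,v_{i(b)}$. By (12) and (13), $\|\mathbf V_1\|_*^2\lesssim s$. By the independence of the two partitions,
$$\mathbf V_r-\mathbf V_{2r}=\omega^{-2}\,\mathbb E\sum_{b,b'}(\chi_b\chi'_{b'})\,(v_{i(b)}-v_{i(b')})^\top.$$
Only pairs of cells that share a data point contribute. When all cells have small diameter, their coefficients have norm $O(r^\alpha)$, since $1/N\le2r$. The exceptional event adds at most $8n^32^{-J}\le r^{2\alpha}$ to the expectation in (13). Thus
$$\|\mathbf V_r-\mathbf V_{2r}\|_*^2\lesssim r^{2\alpha-\nu}s.$$
Similarly, every row of $\mathbf V-\mathbf V_r$ has norm $O(r^\alpha)$, so $\|\mathbf V-\mathbf V_r\|_*^2=O(Nr^{2\alpha})$.

Telescope over the $O(\iota)$ dyadic scales from $1$ down to the one in $(h/2,h]$. This gives
$$\|\mathbf V\|_*^2\lesssim h^{2\alpha-\nu}s+Nh^{2\alpha}=2\tau_\nu(s).\qquad∎$$

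### B.2 Proof of Lemma 2

The arcsine series gives
$$f_0=\tfrac12+\sum_{k\ge0}b_kt^{2k+1},\qquad f_1=\tfrac1\pi+\tfrac t2+\sum_{k\ge0}\frac{b_k}{2k+2}\,t^{2k+2},\qquad b_k=\Theta\big((k+1)^{-3/2}\big).$$

**(a)** The first two bounds follow from these series and $\theta_1=f_1+tf_0$. The third holds because the convolution of the sequence $(q+1)^{-3/2}$ with itself is $O((q+1)^{-3/2})$.

**(b)** All comparisons of series are coefficientwise. We have
$$g_2\ge\tfrac12f_1+\tfrac1{2\pi}f_1^2\ge c(1+t)f_1\ge c\mu_3,\qquad \dot g_2\ge c(1+t)f_0\ge c\mu_1.$$
Moreover $g_j\ge\dot g_{j-2}(0)\,g_2$, $\ \dot g_j\ge\dot g_{j-2}(0)\,\dot g_2$, and $\theta_j\ge t\dot g_j+1/\pi$. It remains to show that $\dot g_j(0)\ge(j+1)^{-C}$.

On $[-1,1]$ we have $c\sqrt{1-t}\le1-f_0(t)\le\sqrt{1-t}$. So $y_i=1-g_i(0)$ satisfies
$$y_{i+1}=\int_{1-y_i}^1f_0\le y_i-cy_i^{3/2}.$$
This gives $y_{i+1}^{-1/2}\ge y_i^{-1/2}+c/2$. Hence $f_0(g_i(0))\ge\max\{1/2,\,1-C/(i+1)\}$. The product of these numbers over $i<j$ is at least $(j+1)^{-C}$.

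**(c)** The statement on $\varphi_j$ follows from $g_j(1)=1$ and $g_j(t)\ge t$. Each of $\dot g_j$ and $\theta_j$ is a sum of at most $j+1$ products of at most $j+1$ factors. Every factor is bounded by one in absolute value and is within $C\sqrt{1-t}$ of one. Also,
$$\mu_1(1)-\mu_1(t)\le\sum_q(q+1)^{-3/2}\min\{2,q(1-t)\}\le C\sqrt{1-t}.$$
So all three series satisfy $\kappa(1)\lesssim1$ and $\kappa(1)-\kappa(t)\lesssim\sqrt{1-t}$. This proves the statement for unit vectors. Normalization is $O(1)$-Lipschitz on the stated range of norms, which gives the general case. ∎

### B.3 Proof of Lemma 3

We may assume $\mathbf B=\mathbf I$. Let $b=\lfloor m/k\rfloor$ and $|\sigma|\le1/\tau$. Since $e^x\le1+x+x^2$ on $[-1,1]$ and $\mathbb E\mathbf Y_S^2\preceq\tau\mathbf I$,
$$\mathbb E\,e^{\sigma(\mathbf Y_S-\mathbb E\mathbf Y_S)}\preceq e^{\sigma^2\tau}\mathbf I.$$
Independent symmetric matrices satisfy $\mathbb E\,\mathrm{tr}\exp\sum_i\mathbf Z_i\le\mathrm{tr}\exp\sum_i\log\mathbb Ee^{\mathbf Z_i}$ (Tropp, 2012, Lemma 3.4).

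As in Hoeffding (1963), $b\mathbf U$ is an average of sums of $\mathbf Y_S$ over $b$ disjoint sets. Since $\mathrm{tr}\exp$ is convex,
$$\mathbb E\,\mathrm{tr}\,e^{\sigma b(\mathbf U-\mathbb E\mathbf U)}\le ne^{b\sigma^2\tau}.$$
Apply Markov's inequality with $\sigma=\pm\eta/(2\tau)$. ∎

### B.4 Proof of Lemma 4

Let $u=\langle w,a\rangle$ and $v=\langle w,b\rangle$ for Gaussian $w$. The quantity $\mathrm{ReLU}(u)+\mathrm{ReLU}(v)-\mathrm{ReLU}(u+v)$ equals $\min\{|u|,|v|\}$ if $uv<0$, and zero otherwise. So for $j=1$ the left side is at most
$$2\,\mathbb E\big[|uv|\,\mathbf 1\{uv<0\}\big]=\frac2\pi\|a\|\|b\|(\sin\vartheta-\vartheta\cos\vartheta)\le\|a\|\|b\|\vartheta^3.$$
For larger $j$, write $\varphi_{j+1}=\varphi_1\circ\varphi_j$ and insert the vector $\varphi_1(\varphi_j(a)+\varphi_j(b))$. By Lemma 2(c) and the triangle inequality, each layer adds at most $(\|a\|\|b\|\vartheta^3)^{1/2}$ to the norm. ∎

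### B.5 Proof of Lemma 5

Let $\varphi$ be the feature map of the kernel in question. Expand $u\mapsto\varphi(\sqrt{2/k}\,\mathrm{ReLU}(u))$ in Hermite polynomials on $\mathbb R^k$. For unit vectors with inner product $t$, this gives
$$\mathbb E\langle\varphi(\psi_k(z)),\varphi(\psi_k(z'))\rangle=\bar\kappa(t)=\sum_q\bar a_qt^q,\qquad\bar a_q\ge0,\quad\bar\kappa(1)\lesssim1.$$
By Lemma 7, it suffices to prove $\sum_{q\ge p}\bar a_q\lesssim p^{-\nu/2}$ for $9\le p\le P$.

Put $a=\psi_k(z)$ and $b=\psi_k(z')$. Their norms lie in $[1/2,2]$ except with probability $4e^{-ck}$. By Cauchy–Schwarz, the exceptional event contributes $\lesssim e^{-ck/2}\le P^{-3/2}$ to each expectation below, provided $C_0$ is large.

**The case $\nu=1$.** Take $t=1-1/p$. By Lemma 2(c),
$$\sum_{q\ge p}\bar a_q\le2(\bar\kappa(1)-\bar\kappa(t))=\mathbb E\|\varphi(a)-\varphi(b)\|^2\lesssim\mathbb E\|a-b\|+P^{-3/2}\lesssim p^{-1/2}.$$

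**The case $\nu=3$.** Let $h=\sqrt{5/p}<\pi/4$. Take $z,z'$ at angle $2h$, and write $z+z'=2\cos(h)\,z_0$. Let $a'=\psi_k(z+z')$.

The case $j=1$ of Lemma 4 gives $\mathbb E\|a+b-a'\|^2\le8h^3$. When the norms lie in $[1/2,2]$, the angle between $a$ and $b$ is $O(\|a-b\|)$. Moreover $\mathbb E\|a-b\|^3=O(h^3)$. So Lemma 4 and the Lipschitz property of $\varphi_j$ give
$$\mathbb E\|\varphi_j(a)+\varphi_j(b)-\varphi_j(a')\|^2\lesssim h^3.$$
By homogeneity, the left side equals
$$\sum_q\bar a_q\,\big\|z^{\otimes q}+z'^{\otimes q}-2\cos(h)\,z_0^{\otimes q}\big\|^2.$$
For $q\ge p$, the squared norm is at least $2-8\cos^qh\ge2-8e^{-5/2}>1$. Hence $\sum_{q\ge p}\bar a_q\lesssim p^{-3/2}$. ∎

### B.6 Proof of Lemma 6

**Each entry is analytic in three averages.** Fix a pair $z,z'$ and let $\rho=f_1(\langle z,z'\rangle)\in[0,1]$. For one neuron $w$, define
$$u=\frac{\mathrm{ReLU}\langle w,z\rangle+\mathrm{ReLU}\langle w,z'\rangle}{\sqrt2},\qquad v=\frac{\mathrm{ReLU}\langle w,z\rangle-\mathrm{ReLU}\langle w,z'\rangle}{\sqrt2}.$$
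Then $\mathbb Euv=0$ and $\alpha^2:=\mathbb Eu^2=(1+\rho)/2\ge1/2$. Since $f_1(t)\le(1+t)/2$ by convexity,
$$\beta^2:=\mathbb Ev^2=(1-\rho)/2\ge\|z-z'\|^2/8.$$
Consequently, the vector
$$\xi(w)=\big(u^2/\alpha^2-1,\ \ v^2/\beta^2-1,\ \ uv/(\alpha\beta)\big)$$
is centered and has absolutely bounded subexponential norm. If $z=z'$, we set its last two coordinates to zero.

If the average of $\xi(w)$ over a layer is $\xi$, the Gram entries of the pair are
$$G_{12}=\rho+\alpha^2\xi_1-\beta^2\xi_2,\qquad G_{11},G_{22}=1+\alpha^2\xi_1+\beta^2\xi_2\pm2\alpha\beta\xi_3.$$
Their correlation $\hat\rho=G_{12}/\sqrt{G_{11}G_{22}}$ satisfies
$$1-\hat\rho^2=(1-\rho^2)\,\zeta,\qquad\zeta=\frac{(1+\xi_1)(1+\xi_2)-\xi_3^2}{G_{11}G_{22}}.$$
For complex $\xi$ with $\|\xi\|_\infty\le1/20$, we have $|\zeta-1|\le1/2$. If $\rho<1$, this gives $|\hat\rho|^2\le\rho^2+(1-\rho^2)/2<1$. If $\rho=1$, then $\hat\rho$ is identically one.

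In both cases, the entry $(G_{11}G_{22})^{e/2}\kappa(\hat\rho)$ is analytic on this polydisc and bounded by $2\kappa(1)$. By Cauchy's estimate, its homogeneous Taylor term of degree $q$ is at most $2\kappa(1)(20\|\xi\|_\infty)^q$ in modulus.

**Polynomial approximation.** Let $D=\lceil C\iota\rceil$, $k_0=\lceil C'D^2\rceil$ and $k_1=4D^2k_0$, with large constants $C,C'$. Consider a set $S$ of $k\ge k_0$ of the $m$ neurons. Call $S$ *good* if its averages satisfy $\|\xi\|_\infty\le1/40$ for all pairs. A good set defines a regular layer. By Bernstein's inequality, $S$ is good except with probability $6n^2e^{-ck}$.

Let $\mathbf Y_S$ be the matrix $\kappa[\cdot]_e$ of this layer if $S$ is good, and zero otherwise. Let $\mathbf T_S$ be the matrix of degree-$D$ Taylor polynomials, evaluated at the averages over $S$.

If $S$ is good, the entries of these two matrices differ by at most $2\kappa(1)2^{-D}$. Each entry of $\mathbf T_S$ has $L^2$ norm at most $\kappa(1)\,(O(D))^D$. So Cauchy–Schwarz on the bad event gives
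$$\mathbb E\|\mathbf Y_S-\mathbf T_S\|_{\mathbf B}\le O(Ln^32^{-D}/\lambda)\le\frac{\eta\delta'}{100k_1}.\tag{14}$$

**Dependence on the inverse width.** The average of $\mathbf T_S$ over all $k$-subsets equals $\mathbf Q(1/k)$ for one random matrix polynomial $\mathbf Q$ of degree at most $D$. Indeed, a monomial of degree $q$ in the averages is $k^{-q}$ times a sum over $q$-tuples of neurons in $S$. A tuple with $a\le q$ distinct indices lies in a uniformly random $k$-subset with probability
$$\frac{k(k-1)\cdots(k-a+1)}{m(m-1)\cdots(m-a+1)}.$$
Multiplied by $k^{-q}$, this is a polynomial in $1/k$ of degree at most $q$.

At $1/k=0$, only tuples of distinct indices remain, and these have mean zero unless $q=0$. So $\overline{\mathbf Q}:=\mathbb E\mathbf Q$ satisfies $\overline{\mathbf Q}(0)=\kappa(f_1(\mathbf C))$.

**Extrapolation.** Every point of $[0,1/k_0]$ is within $1/(4D^2k_0)$ of a node $1/k$ with $k_0\le k\le k_1$. By the Markov brothers' inequality, every matrix polynomial $\mathbf R$ of degree at most $D$ therefore satisfies
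$$\sup_{[0,1/k_0]}\|\mathbf R\|_{\mathbf B}\le2\max_{k_0\le k\le k_1}\|\mathbf R(1/k)\|_{\mathbf B},\qquad\sup_{[0,1/k_0]}\|\mathbf R'\|_{\mathbf B}\le k_1\max_{k_0\le k\le k_1}\|\mathbf R(1/k)\|_{\mathbf B}.\tag{15}$$

Let $\mathbf U_k$ be the average of $\mathbf Y_S$ over all $k$-subsets. Conditions (i) and (ii) allow us to apply Lemma 3 to it. Combining Lemma 3 with (14) and Markov's inequality, the following hold together with probability at least $1-\delta'$:

- $\|\mathbf U_k-\mathbb E\mathbf U_k\|_{\mathbf B}\le\eta/10$ for $k_0\le k\le k_1$;
- $\|\mathbf U_k-\mathbf Q(1/k)\|_{\mathbf B}\le\eta/10$ for these $k$ and for $k=m$;
- the full layer is good, so $\mathbf U_m=\kappa[\mathbf G_m]_e$.

By (14), we also have $\|\mathbb E\mathbf U_k-\overline{\mathbf Q}(1/k)\|_{\mathbf B}\le\eta/10$. The first bound in (15), applied to $\mathbf Q-\overline{\mathbf Q}$, gives
$$\|\mathbf Q(1/m)-\overline{\mathbf Q}(1/m)\|_{\mathbf B}\le0.6\,\eta.$$
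The polynomial $\overline{\mathbf Q}$ has norm at most $2$ at the nodes, so the second bound in (15) gives
$$\|\overline{\mathbf Q}(1/m)-\overline{\mathbf Q}(0)\|_{\mathbf B}\le2k_1/m\le0.3\,\eta.$$
Adding the error $\|\mathbf U_m-\mathbf Q(1/m)\|_{\mathbf B}\le0.1\,\eta$ proves the lemma. ∎
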